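# Quantifying the optimism of optimality gap estimates in risk-averse stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In risk-neutral stochastic programming, the plug-in estimator of the optimality gap is never too small on average. Van Beesten, Koning and Morton observed that this guarantee is lost under risk aversion. We determine how much of it survives by studying the smallest possible ratio of the expected estimate to the true gap. For conditional value-at-risk, we find this ratio exactly at every level and sample size $n$. It is positive, but tends to zero as $n$ grows. For a mixture of $J$ levels it is $O(n^{-J/2})$, and this order is attained. Smooth risk measures behave in the opposite way. If the spectrum of a spectral risk measure is bounded and bounded away from zero, then the ratio tends to one if and only if polynomials of degree $K$ approximate the spectrum with $L^2$ error $o(1/K)$.

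**Keywords:** Stochastic programming · Spectral risk measures · Optimality gap estimation · Order statistics

## 1 Introduction

Let $\hat x$ be a candidate solution to the stochastic program
$$z^*:=\min_{x\in\mathcal X}\rho(f_x),\tag{1}$$
where $f_x$ is the random cost of decision $x$ and $\rho$ is a law invariant risk measure. We assume that the costs are integrable with finite risk, and that the minimum is attained. The *optimality gap* of $\hat x$ is $G:=\rho(f_{\hat x})-z^*$. Write $\rho^n$ for the risk measure under the empirical distribution of $n$ i.i.d. scenarios. The traditional estimator of $G$, which we assume measurable, uses the same scenarios in both terms:
$$G_n:=\rho^n(f_{\hat x})-\inf_{x\in\mathcal X}\rho^n(f_x).$$

If $\rho$ is the expectation, then $\mathbb E[G_n]\ge G$, which is the basis of the multiple replications procedure [12]. Van Beesten, Koning and Morton [4] point out that the argument breaks down under risk aversion, because both terms of $G_n$ are then biased downward. They replace $G_n$ by an upward biased estimator that uses a second sample.

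This leaves open how optimistic $G_n$ can actually be. The two biases partly cancel, and the constraint $G_n\ge0$ pushes the estimator up. We therefore study the *worst-case ratio*
$$\kappa_n:=\inf\frac{\mathbb E[G_n]}{G},\tag{2}$$
where $\rho$ is fixed and the infimum runs over all programs (1) and all candidates with $G>0$. Equivalently, $G_n/\kappa_n$ is the smallest multiple of $G_n$ that is always upward biased.

Section 2 reduces (2), for spectral risk measures, to a problem about uniform order statistics. Section 3 solves it exactly for conditional value-at-risk ($\mathrm{CVaR}_\alpha$). When $m=n(1-\alpha)$ is an integer, the answer is
$$\kappa_n=\binom nm(1-\alpha)^m\alpha^{n-m}\sim\frac1{\sqrt{2\pi n\alpha(1-\alpha)}}.$$
Thus a guarantee survives, but it deteriorates as the sample grows. Each further CVaR level in the objective costs another factor $\sqrt n$.

Section 4 shows that the cause is a lack of smoothness. Among spectra that are bounded and bounded away from zero, we characterize those for which $\kappa_n\to1$. For these, the risk-neutral guarantee holds up to a factor $1-o(1)$, uniformly over all programs and without further moment conditions. Finally, Section 5 draws the consequences for probabilistic upper bounds on $G$.

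## 2 Worst-case ratio of the traditional estimator

### 2.1 Existing literature: additive errors

The risk-neutral bias inequality [12, 14] says that $\kappa_n=1$ for the expectation. In the risk-averse case, the literature provides limit theorems for optimal values [8], non-asymptotic error bounds [3], bias bounds for empirical spectral risk [13], and bootstrap corrections for entropic risk [15]. The bias of linear combinations of order statistics has also been studied through approximation theory [2].

These results concern additive errors. They give no positive lower bound on (2), because the gap of a good candidate can be far smaller than the bias of either term of $G_n$. A worst-case ratio of a different kind is computed in [6], namely the relative regret of sample average approximation in the risk-neutral newsvendor problem. We know of no earlier study of (2) under risk aversion.

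### 2.2 Spectral case: reduction to order statistics

A spectral risk measure [1] is a mixture $\rho=\int_{[0,1)}\mathrm{CVaR}_\alpha\,d\mu(\alpha)$. Its *spectrum* $\sigma(t):=\int_{[0,t]}(1-\alpha)^{-1}d\mu(\alpha)$ is nondecreasing and integrates to one. If $Y$ has quantile function $q_Y$ and ordered sample $Y_{(1)}\le\dots\le Y_{(n)}$, then
$$\rho(Y)=\int_0^1\sigma q_Y,\qquad \rho^n(Y)=\frac1n\sum_{i=1}^ns_iY_{(i)},\qquad s_i:=n\int_{(i-1)/n}^{i/n}\sigma .$$
We write $a:=\sigma(0)$ and $b:=\sigma(1):=\sigma(1-)$. The constants $c,C>0$ depend at most on $\sigma$ and may change from line to line. Norms of functions are taken on $[0,1]$, and $\|\cdot\|$ is the $L^2$ norm.

Let $U_1,\dots,U_n$ be i.i.d. uniform on $[0,1]$, with order statistics $U_{(i)}$ and empirical distribution function $F_n$. Define
$$L_n(h):=\frac1n\sum_{i=1}^ns_ih(U_{(i)}),\qquad I(h):=\int_0^1\sigma h .$$
The reduction rests on the classical fact that the comonotone coupling is the most efficient form of common random numbers; see [7].

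**Proposition 1 (Reduction).** *If $b<\infty$, then*
$$\kappa_n=\inf\big\{\mathbb E[L_n(h)^+]/I(h):\ h\in L^1,\ I(h)>0\big\}.$$
*The infimum may be restricted to step functions. In (2), it may be restricted to programs with $\mathcal X=[0,1]$, finitely many scenarios, and costs affine in $x$.*

*Proof.* Let $x^*$ solve (1), and put $Y=f_{\hat x}$ and $W=f_{x^*}$. Then $G_n\ge(\rho^n(Y)-\rho^n(W))^+$. With all scenarios but the $j$th fixed, this bound has the form $(A(Y_j)-B(W_j))^+$ for nondecreasing $A$ and $B$. Its expectation is
$$\int_{\mathbb R}\mathbb P\big(A(Y)>z\ge B(W)\big)\,dz\ \ge\ \int_{\mathbb R}\big(\mathbb P(A(Y)>z)-\mathbb P(B(W)>z)\big)^+dz .$$
Equality holds for the pair $(q_Y(U_j),q_W(U_j))$, because the two events on the right are then nested. Replacing the $n$ pairs one at a time gives $\mathbb E[G_n]\ge\mathbb E[L_n(h)^+]$ for $h=q_Y-q_W$. Moreover, $G=I(h)$.

Conversely, write a step function $h$ with $I(h)>0$ as $q_1-q_0$, where $q_0,q_1$ are nondecreasing step functions. Take $\hat x=1$ and $f_x=xq_1(U)+(1-x)q_0(U)$ for $x\in[0,1]$, with $U$ uniform. Then $\rho(f_x)=\rho(f_0)+xI(h)$ and $\rho^n(f_x)=\rho^n(f_0)+xL_n(h)$. Hence $G=I(h)$ and $G_n=L_n(h)^+$. Step functions suffice because they are dense in $L^1$, and both $|I(h)|$ and $\mathbb E|L_n(h)|$ are at most $b\|h\|_1$. ∎

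The next lemma provides bounds in both directions. Its first part uses the kind of reweighting that defines zonoid depth [11].

**Lemma 1 (Bounds on $\kappa_n$).** *Let $b<\infty$. If a random variable $w\in[0,1]$ satisfies $\mathbb E[wL_n(h)]=\kappa I(h)$ for all bounded $h$, then $\kappa_n\ge\kappa$. Moreover, $\kappa_n\le1$, and every bounded $h$ satisfies*
$$\kappa_n\le\mathbb E\big[e^{L_n(h)-I(h)}\big],\tag{3}$$
$$\big(I(h)-\mathbb E[L_n(h)]\big)^2\le(1-\kappa_n)\,\mathbb E\big[(L_n(h)-I(h))^2\big].\tag{4}$$

*Proof.* The first claim follows from $L_n(h)^+\ge wL_n(h)$. Next, put $\Delta=L_n(h)-I(h)$. Since $L_n(1)=I(1)=1$, applying Proposition 1 to $1+\lambda(h-I(h))$ gives $\kappa_n\le\mathbb E[(1+\lambda\Delta)^+]$ for all $\lambda\in\mathbb R$. The choice $\lambda=0$ gives $\kappa_n\le1$, and $\lambda=1$ gives (3). For (4), use $(1+x)^+\le(1+x/2)^2$ and minimize over $\lambda$. ∎

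**Proposition 2 (Extreme cases).** *Fix $n\ge1$. For the entropic risk measure, $\kappa_n=0$. For a spectral risk measure, $\kappa_n>0$ if and only if $b<\infty$, and $\kappa_n=1$ if and only if $\rho$ is the expectation.*

*Proof.* Take $\hat x=1$ and $f_x=xM\mathbf 1_A$ for $x\in[0,1]$, where $\mathbb P(A)=p$. Then $\mathbb E[G_n]\le npM$. As $p\downarrow0$, the ratio $G/(pM)$ tends to $b$ in the spectral case. For $\rho(Y)=\lambda^{-1}\log\mathbb E[e^{\lambda Y}]$ with $\lambda>0$, it tends to $(e^{\lambda M}-1)/(\lambda M)$, which is unbounded in $M$. So $\kappa_n=0$ for entropic risk and when $b=\infty$.

Now let $b<\infty$. On $[(i-1)/n,i/n)$, let $\psi_i=\sigma/s_i$ if $s_i>0$ and $\psi_i=1$ otherwise. Let $\psi_i$ vanish elsewhere. For small $\varepsilon>0$, the variable $w=\varepsilon\prod_i\psi_i(U_i)$ lies in $[0,1]$ and satisfies $\mathbb E[wL_n(h)]=\varepsilon n^{-n}I(h)$. Thus $\kappa_n>0$.

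If $\kappa_n=1$, then (4) with $h=\mathbf 1_{[0,1/2]}$ gives $\mathbb E\int_0^{F_n(1/2)}\sigma=\int_0^{1/2}\sigma$. Since $F_n(1/2)$ takes the values $0$ and $1$ with positive probability, equality in Jensen's inequality forces $\sigma\equiv1$. The converse follows from $w=1$. ∎

## 3 Conditional value-at-risk: a vanishing ratio

### 3.1 One level

**Theorem 1 (Exact ratio, CVaR).** *Let $\rho=\mathrm{CVaR}_\alpha$ with $\alpha\in(0,1)$. Put $m=\lceil n(1-\alpha)\rceil$ and $\theta=n(1-\alpha)-m+1\in(0,1]$. Then, for every $n\ge1$,*
$$\kappa_n=\theta\binom{n-1}{m-1}(1-\alpha)^{m-1}\alpha^{n-m}.$$
*In particular, $\kappa_n\sim\theta/\sqrt{2\pi n\alpha(1-\alpha)}$.*

*Proof.* Put $\beta=1-\alpha$, $V_i=1-U_{(n+1-i)}$ and $g(t)=h(1-t)$. Then
$$L_n(h)=\frac1{n\beta}\Big(\sum_{i<m}g(V_i)+\theta g(V_m)\Big),\qquad I(h)=\frac1\beta\int_0^\beta g .$$
The density of $V_m$ is $\psi(v)=n\binom{n-1}{m-1}v^{m-1}(1-v)^{n-m}$. We must show that $\kappa_n=\theta\psi(\beta)/n$.

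For the lower bound, let $p(v)=\psi(\beta)(v/\beta)^{(m-1)/\theta}\mathbf 1\{v\le\beta\}$. Since $\theta\le1$, we have $p\le\psi$, so $w=p(V_m)/\psi(V_m)$ lies in $[0,1]$. Given $V_m=v$, the $m-1$ smaller points form a uniform sample from $[0,v]$. Hence
$$\mathbb E[wL_n(h)]=\frac1{n\beta}\int_0^\beta g(t)\Big(\theta p(t)+(m-1)\int_t^\beta\frac{p(v)}v\,dv\Big)dt .$$
The expression in parentheses equals $\theta\psi(\beta)$ for every $t$, so Lemma 1 applies.

For the upper bound, take $g=\mathbf 1_{(\beta-\varepsilon,\beta]}-\theta^{-1}\mathbf 1_{(\beta,1]}$, for which $I(h)=\varepsilon/\beta$. Outside an event of probability $O(\varepsilon^2)$, at most one $V_i$ lies in $(\beta-\varepsilon,\beta]$. In that case, $L_n(h)=\theta/(n\beta)$ if $V_m$ lies in this interval, and $L_n(h)\le0$ otherwise. Thus $\mathbb E[L_n(h)^+]=\theta\psi(\beta)\varepsilon/(n\beta)+O(\varepsilon^2)$, and we let $\varepsilon\downarrow0$. Stirling's formula gives the asymptotic statement. ∎

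**Example 1 (CVaR: a worst-case portfolio).** Let $\alpha=0.95$, and consider three scenarios with probabilities $(0.95,\varepsilon,0.05-\varepsilon)$. A unit budget is divided between two assets with losses $(1,1,2)$ and $(0,2,2)$. The candidate holds only the second asset, so $G=20\varepsilon$. When $20$ divides $n$, this is the instance from the proof, and $\mathbb E[G_n]/G\to\kappa_n$ as $\varepsilon\downarrow0$. For $n=20,100,1000$, the limits are about $0.377$, $0.180$ and $0.058$. Rounding also matters: Theorem 1 gives $\kappa_{1001}=\kappa_{1000}/20$.

**Remark 1.** Theorem 1 is compatible with consistency of $G_n$ on a fixed instance, because the bad instances depend on $n$. In Example 1, a larger sample requires a smaller $\varepsilon$.

### 3.2 Several levels

**Theorem 2 (Order of the ratio, mixtures).** *Let $J\ge1$ and $0=\alpha_0<\alpha_1<\dots<\alpha_{J+1}=1$, and put $p_j=\alpha_{j+1}-\alpha_j$. Suppose $\mu$ has positive mass at $\alpha_1,\dots,\alpha_J$, possibly mass at $0$, and no other mass. Then $\kappa_n\le Cn^{-J/2}$ for all $n$. If all $n\alpha_j$ are integers, then also*
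$$\kappa_n\ge n!\prod_{j=0}^J\frac{p_j^{\,np_j}}{(np_j)!}\ge c\,n^{-J/2}.$$

*Proof.* For the lower bound, let $w$ indicate that each interval $[\alpha_j,\alpha_{j+1})$ contains exactly $np_j$ points. On this event, $s_i=\sigma(U_{(i)})$ for all $i$, and the points are conditionally uniform within their intervals. Thus $\mathbb E[wL_n(h)]=\mathbb E[w]I(h)$. Now use Lemma 1 and Stirling's formula.

For the upper bound, let $\zeta=\frac14\min_jp_j$. We may assume $n\ge1/\zeta$. Define
$$g(t)=\operatorname{sign}(t-\alpha_j)\,(1+n|t-\alpha_j|)^{-2/3}\quad\text{if }|t-\alpha_j|\le\zeta,\ 1\le j\le J,$$
and $g=0$ elsewhere. Then $|g|\le1$, $n\|g\|^2\le C$ and $n\|g\|_1\le Cn^{1/3}$. By (3) with $h=ng$, we have $\kappa_n\le\mathbb E[e^{A-H}]$, where
$$A=\sum_i(\sigma g)(U_i)-n\int\sigma g,\qquad H=\sum_i\big(\sigma(U_{(i)})-s_i\big)g(U_{(i)}).$$

Let $\mathcal E=\{\sup_t|F_n(t)-t|\le\zeta\}$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb P(\mathcal E^c)\le Ce^{-cn}$. Also $A-H\le b\sum_i|g(U_i)|+bn\|g\|_1$, so $\mathbb E[e^{2(A-H)}]\le e^{Cn^{1/3}}$. By Cauchy–Schwarz, the contribution of $\mathcal E^c$ is exponentially small.

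Next, $\int e^{\sigma g}\le1+\int\sigma g+C\|g\|^2$, which implies $\mathbb E[e^A]\le C$. It therefore suffices to bound $\tilde{\mathbb E}[e^{-H}\mathbf 1_{\mathcal E}]$, where under $\tilde{\mathbb P}$ the $U_i$ are i.i.d. with density proportional to $e^{\sigma g}$. This density lies in $[e^{-2b},e^{2b}]$. Put $Z_j=nF_n(\alpha_j)-\lfloor n\alpha_j\rfloor$. The vector $Z\in\mathbb Z^J$ determines $J+1$ multinomial counts whose cell probabilities are bounded away from zero. Hence $\tilde{\mathbb P}(Z=z)\le Cn^{-J/2}$ for every $z$.

On $\mathcal E$, a point $U_{(i)}$ within $\zeta$ of $\alpha_j$ has $[(i-1)/n,i/n]\subseteq[\alpha_j-3\zeta,\alpha_j+3\zeta]$. Thus $\sigma(\alpha_j-)\le s_i\le\sigma(\alpha_j)$, and every term of $H$ is nonnegative.

Fix a value $z$ compatible with $\mathcal E$. Choose $j$ maximizing $|z_j|$, and suppose that $\ell:=|z_j|-1\ge1$. Note that $\ell\le n\zeta$. If $z_j>0$, the $\ell$ nearest points to the left of $\alpha_j$ have $s_i\ge\sigma(\alpha_j)$. If $z_j<0$, the $\ell$ nearest points to its right have $s_i\le\sigma(\alpha_j-)$. Let $M$ count the points within $\ell/n$ of $\alpha_j$ on the relevant side. On $\mathcal E\cap\{Z=z\}$ we obtain
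$$H\ge\lambda\min(M,\ell),\qquad\lambda=c(1+\ell)^{-2/3}.$$
Given $Z=z$, each interval contains at least $2\zeta n$ points, so $M$ is binomial with mean at least $c\ell$. Consequently,
$$\tilde{\mathbb E}[e^{-H}\mathbf 1_{\mathcal E}\mid Z=z]\le e^{-\lambda\ell}+e^{-c\ell(1-e^{-\lambda})}\le2e^{-c\ell^{1/3}}.$$
For the finitely many $z$ with $\ell\le0$, we use the bound one. These bounds are summable over $\mathbb Z^J$, which proves the claim. ∎

## 4 Smooth spectra: an asymptotically conservative estimator

We now characterize when $\kappa_n\to1$. Throughout this section, $0<a\le b<\infty$ and $n\ge3$. We use the projection method for linear combinations of order statistics [16]. The difficulty is that $h$ is arbitrary and may depend on $n$. The remainder must therefore be small relative to the leading term for all $h$ at once.

### 4.1 Linearization

Put $N=n-1$ and $\varphi(t)=\sqrt{t(1-t)}$, and let $X_t$ be binomial with parameters $N$ and $t$. A sample point located at $t$ receives a weight distributed as $s_{X_t+1}$. Define
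$$\tau(t):=\mathbb E[s_{X_t+1}],\qquad v(t)^2:=\mathbb E\big[(s_{X_t+1}-\sigma(t))^2\big],$$
$$d(t)^2:=\min_{\lambda\in\mathbb R}\mathbb E\big[(s_{X_t+1}-\sigma(t)-\lambda(X_t-Nt))^2\big].$$
The function $\tau$ is the Kantorovich polynomial of $\sigma$, and $\mathbb E[L_n(h)]=\int\tau h$. With $\delta:=\max_i(s_{i+1}-s_i)$, we measure errors by
$$D_n:=\sqrt n\,\|d\|,\qquad\eta_n:=\|v\|_\infty+\sqrt\delta .$$
We always have $\eta_n\le C$. If $\sigma$ is continuous, then uniform continuity and Chebyshev's inequality give $\eta_n\to0$.

Let $\pi_t$ be the probability function of $X_t$, and put $\ell_r=(\partial_t^r\pi_t/\pi_t)(X_t)$. Then $\tau^{(r)}=\mathbb E[s_{X_t+1}\ell_r]$ and $\ell_1=(X_t-Nt)/\varphi^2$. The variables $1,\ell_1,\ell_2$ are the first Krawtchouk polynomials. They are orthogonal, with second moments $1$, $N/\varphi^2$ and $2N(N-1)/\varphi^4$. Hence the residual from regressing $s_{X_t+1}$ on $X_t$ is $e(t,X_t)$, where
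$$e(t,x):=s_{x+1}-\tau(t)-\tau'(t)(x/N-t).$$
Orthogonality, and Cauchy–Schwarz applied to $\tau''=\mathbb E[e(t,X_t)\ell_2]$, give
$$d^2=(\tau-\sigma)^2+\mathbb E[e(t,X_t)^2],\qquad v^2=d^2+\frac{\varphi^2\tau'^2}N,\qquad\|\varphi^2\tau''\|\le\sqrt{2n}\,D_n.\tag{5}$$
Since $\tau$ is an average of the $s_i$, and $\tau'/N$ is an average of their increments, we also have
$$a\le\tau\le b,\qquad0\le\tau'\le N\delta,\qquad\|\tau'\|^2\le bN\delta.\tag{6}$$

For bounded $h$, define the mean-zero functions
$$Vh(u):=\int_0^1h(t)\tau'(t)\big(\mathbf 1\{u<t\}-t\big)\,dt,\qquad Th:=\tau h+Vh-\int\tau h .$$
Define the remainder $R(h)$, which is linear in $h$, by
$$L_n(h)-I(h)=\frac1n\sum_{j=1}^nTh(U_j)+R(h).\tag{7}$$

**Lemma 2 (Remainder).** *We have $R(1)=0$. For bounded $h$ and $u\in(0,1)$,*
$$\mathbb E|R(h)|\le4\eta_n\|h\|_1,\qquad\big(\mathbb E[R(h)^2]\big)^{1/2}\le C(D_n+\eta_n)\frac{\|h\|}{\sqrt n},\tag{8}$$
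$$\mathbb E\big|R(\mathbf 1_{(u,1]})\big|\le\frac{2\varphi(u)v(u)}{\sqrt n}+\frac bn.\tag{9}$$

*Proof.* Since $(Vh)'=-h\tau'$, the function $T1$ is constant and hence zero. So $R(1)=0$.

Let $B_j$ count the points below $U_j$, and put $e_j=e(U_j,B_j)$. Given $U_j=t$, the count $B_j$ is distributed as $X_t$. Substituting the definition of $e$ into $L_n(h)=\frac1n\sum_jh(U_j)s_{B_j+1}$ gives $R(h)=\int(\tau-\sigma)h+W+Q$, where
$$W=\frac1n\sum_j(h\tau')(U_j)\Big(\frac{B_j}N-U_j\Big)-\int_0^1h(t)\tau'(t)(F_n(t)-t)\,dt,$$
$$Q=\frac1n\sum_jh(U_j)e_j .$$
Consider $\int(\tau-\sigma)h$, the two terms of $W$, and $Q$. By (5), each has absolute mean at most $\int|h|v$. This proves the first bound in (8).

For the second bound, note that $|\int(\tau-\sigma)h|\le D_n\|h\|/\sqrt n$. Next, $W$ is the average over ordered pairs $i\ne j$ of
$$(h\tau')(U_j)\big(\mathbf 1\{U_i<U_j\}-U_j\big)-Vh(U_i).$$
This kernel has mean zero in each argument separately. Hence
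$$\mathbb E[W^2]\le\frac2{nN}\int h^2\tau'^2\varphi^2\le\frac{2\eta_n^2\|h\|^2}n .$$
For $Q$, apply Cauchy–Schwarz to the product of $h(U_2)e_1$ and $h(U_1)e_2$. This yields
$$\mathbb E[Q^2]\le\eta_n^2\|h\|^2/n+\mathbb E[h(U_2)^2e_1^2].$$
Let $B_1'$ and $e_1'$ result from replacing $U_2$ by an independent copy. Then $|B_1-B_1'|\le1$. With $s_0:=s_1$ and $s_{n+1}:=s_n$, it follows that
$$|e_1|\le|e_1'|+(s_{B_1'+2}-s_{B_1'})+\tau'(U_1)/N .$$
The right side is independent of $U_2$. As $B_1'$ is uniform on $\{0,\dots,N\}$, (5) and (6) bound its second moment by $C(D_n^2+\delta)/n$. This completes the proof of (8).

Finally, $T\mathbf 1_{(u,1]}$ is constant on each side of $u$ and jumps by $\tau(u)$. It therefore equals $\tau(u)(\mathbf 1_{(u,1]}-1+u)$, and
$$R(\mathbf 1_{(u,1]})=-\int_u^{F_n(u)}\big(\sigma(t)-\tau(u)\big)\,dt .$$
Let $X$ count the points among $U_1,\dots,U_N$ that lie below $u$. Then $F_n(u)$ is an endpoint of the cell $[X/n,(X+1)/n]$, which contributes at most $b/n$ to the integral in absolute value. On the rest of the range of integration, $\sigma(t)$ lies between $\sigma(u)$ and $s_{X+1}$. Thus
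$$|R(\mathbf 1_{(u,1]})|\le|F_n(u)-u|\big(|s_{X+1}-\sigma(u)|+|\sigma(u)-\tau(u)|\big)+b/n,$$
and Cauchy–Schwarz gives (9). ∎

The two norms in (8) match the size of the leading term in (7). This is a known fact about i.i.d. sums; see [10] for sharp versions. We include a short proof.

**Lemma 3 (Leading term).** *Every bounded $k$ with $\int k=0$ can be written as $k_1+k_2$, with both parts bounded and*
$$\|k_1\|_1+\frac{\|k_2\|}{\sqrt n}\le C\,\mathbb E\Big|\frac1n\sum_jk(U_j)\Big| .$$

*Proof.* Let $S=(\sum_jk(U_j)^2)^{1/2}$ and $\lambda=2\mathbb E[S]$, which we may assume positive. The Marcinkiewicz–Zygmund inequality gives $\lambda\le C\,\mathbb E|\sum_jk(U_j)|$. Put $k_2=k\mathbf 1\{|k|\le\lambda\}$ and $k_1=k-k_2$.

Since $e^{-x^2}\ge1-x$ for $x\ge0$, we have $(\int e^{-k^2/\lambda^2})^n\ge\frac12$. Hence $n\int(1-e^{-k^2/\lambda^2})\le\log2$, and so $n\|k_2\|^2\le2\lambda^2$. Moreover,
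$$S\ge\sum_j|k_1(U_j)|\,\mathbf 1\{|k(U_i)|\le\lambda\text{ for all }i\ne j\}.$$
Each indicator has mean at least $\mathbb P(S\le\lambda)\ge\frac12$. Taking expectations gives $n\|k_1\|_1\le\lambda$. ∎

### 4.2 Polynomial approximation

Let $\Pi_K$ be the $L^2$ projection onto polynomials of degree less than $K$. Put
$$E_K(f):=\|f-\Pi_Kf\|,\qquad y_j:=2^jE_{2^j}(\sigma).$$
Since $E_K$ is nonincreasing in $K$, we have $KE_K(\sigma)\to0$ if and only if $y_j\to0$.

We use standard facts about the orthonormal Legendre polynomials $P_k$ on $[0,1]$; see [17]. They are uniformly bounded on compact subsets of $(0,1)$. For each $r$, the functions $\varphi^rP_k^{(r)}$, $k\ge r$, are orthogonal with squared norms $(k+r)!/(k-r)!$. By Parseval's identity, every polynomial $f$ satisfies
$$E_K(f)\le K^{-1}\|\varphi f'\|,\qquad E_K(f)\le K^{-2}\|\varphi^2f''\|\qquad(K\ge2).\tag{10}$$
By density, the first bound extends to absolutely continuous $f$ with $f'\in L^2$. For a polynomial $p$ of degree less than $K$,
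$$\|\varphi^rp^{(r)}\|\le K^r\|p\|,\qquad\|p^{(r)}\|\le(CK^2)^r\|p\|.\tag{11}$$
The first bound again follows from orthogonality. The second iterates the $L^2$ Markov inequality $\|p'\|\le CK^2\|p\|$ of [9].

**Lemma 4 (Size of $D_n$).** *If $4^m\le n<4^{m+1}$, then $D_n\le C\sum_{j=0}^m2^{j-m}y_j$. If $KE_K(\sigma)\to0$, then $D_n+\eta_n\to0$.*

*Proof.* Replacing $\sigma$ by any $f\in L^2$ in the definitions of $s_i$ and $d$ defines a seminorm $D_n(f)$, which vanishes on constants. For uniformly distributed $t$, the variable $X_t$ is uniform on $\{0,\dots,N\}$. Choosing $\lambda=0$ thus gives $D_n(f)\le2\sqrt n\|f\|$. We claim that
$$D_n(p)\le CK^2\|p\|/\sqrt n\qquad\text{if }\deg p<K.\tag{12}$$

Let $Y_t=(X_t+U)/n$ with an independent uniform $U$. The weight associated with $p$ is $\mathbb E[p(Y_t)\mid X_t]$, and $\mathbb E[Y_t-t\mid X_t]=(X_t-Nt+\frac12-t)/n$. The choice $\lambda=p'(t)/n$ and Jensen's inequality give
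$$d(t)\le\frac{|p'(t)|}n+\Big(\mathbb E\big[(p(Y_t)-p(t)-p'(t)(Y_t-t))^2\big]\Big)^{1/2}.\tag{13}$$
Bernstein's inequality for the binomial distribution implies
$$\big(\mathbb E|Y_t-t|^{2r}\big)^{1/(2r)}\le Cr\big(\varphi(t)/\sqrt n+1/n\big).$$
Expand $p(Y_t)$ in its Taylor series at $t$, and use $r^r\le e^rr!$ and (11). With $x=K/\sqrt n\le1$, we obtain
$$\|d\|\le\Big(Cx^2+\sum_{r\ge2}(Cx)^r\Big)\|p\| .$$
This proves (12) when $x$ is below a small constant. For larger $x$, (12) follows from $D_n(p)\le2\sqrt n\|p\|$.

Now write
$$\sigma=1+\sum_{j=0}^{m-1}(\Pi_{2^{j+1}}\sigma-\Pi_{2^j}\sigma)+(\sigma-\Pi_{2^m}\sigma).$$
The $j$th term of the sum has norm at most $2^{-j}y_j$, and the last term has norm $2^{-m}y_m$. Applying (12) to the former and the general bound to the latter proves the first claim.

If $y_j\to0$, it follows that $D_n\to0$. Also, the absolute values of the Legendre coefficients of $\sigma$ with index in $[2^j,2^{j+1})$ sum to at most $2^{-j/2}y_j$. The Legendre series therefore converges locally uniformly on $(0,1)$. So the monotone function $\sigma$ has no jumps, and $\eta_n\to0$. ∎

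### 4.3 Characterization

**Theorem 3 (Asymptotic conservativeness).** *Let $\rho$ be a spectral risk measure with $0<\sigma(0)\le\sigma(1)<\infty$. Then*
$$\lim_{n\to\infty}\kappa_n=1\quad\Longleftrightarrow\quad\lim_{K\to\infty}KE_K(\sigma)=0 .$$
*If $\sigma$ has a Lipschitz derivative, then $\kappa_n\ge1-C/\sqrt n$.*

*Proof.* *Sufficiency.* Let $h$ be bounded with $I(h)=1$, and put $k=Th$. The function $h-k/\tau=(\int\tau h-Vh)/\tau$ is absolutely continuous with derivative $k\tau'/\tau^2$. By linearity, $R(1)=0$ and Fubini's theorem,
$$R(h)=R(k/\tau)+\int_0^1\frac{k(u)\tau'(u)}{\tau(u)^2}\,R(\mathbf 1_{(u,1]})\,du.\tag{14}$$
By (5), $\varphi\tau'/\sqrt n\le v$. So (9) bounds the absolute mean of the integral by $C\int|k|\psi$, where $\psi:=v^2+\tau'/n$.

From (6), $\|\psi\|_\infty\le\eta_n^2\le C\eta_n$. To bound $\|\psi\|$, integrate by parts:
$$\int\varphi^4\tau'^4=-\int\tau\big(3\varphi^4\tau'^2\tau''+2(1-2t)\varphi^2\tau'^3\big)\le b\,\|\varphi^2\tau'^2\|\big(3\|\varphi^2\tau''\|+2\|\tau'\|\big).$$
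With (5) and (6), this gives $\|\varphi^2\tau'^2\|\le C\sqrt n(D_n+\eta_n)$. Hence
$$\|\psi\|\le\eta_n\|d\|+\frac{\|\varphi^2\tau'^2\|}N+\frac{\|\tau'\|}n\le\frac{C(D_n+\eta_n)}{\sqrt n}.$$

Split $k=k_1+k_2$ as in Lemma 3. In (14), use the $L^1$ bounds for $k_1$ and the $L^2$ bounds for $k_2$. With $\varepsilon:=C(D_n+\eta_n)$, we obtain
$$\mathbb E|R(h)|\le\varepsilon\,\mathbb E\Big|\frac1n\sum_jk(U_j)\Big| .$$
Suppose $\varepsilon\le\frac14$, and write $L=L_n(h)$. By (7), $\mathbb E|R(h)|\le2\varepsilon\,\mathbb E|L-1|$. Since $k$ has mean zero,
$$1-\mathbb E[L]\le\mathbb E|R(h)|\le2\varepsilon\big(2\,\mathbb E[L^+]+1-\mathbb E[L]\big).$$
Thus $1-\mathbb E[L]\le8\varepsilon\,\mathbb E[L^+]$, and so $1\le(1+8\varepsilon)\mathbb E[L^+]$. Proposition 1 now gives
$$\kappa_n\ge1-C(D_n+\eta_n),\tag{15}$$
which holds trivially when $\varepsilon>\frac14$. By Lemma 4, $KE_K(\sigma)\to0$ implies $\kappa_n\to1$.

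If $\sigma'$ is Lipschitz, then (13) also applies to $\sigma$ and gives $d\le C/n$. Moreover, $v\le C/\sqrt n$ and $\delta\le C/n$. The stated rate follows from (15).

*Necessity.* Suppose $\kappa_n\to1$. We use a recursion across scales, in the manner of Berens and Lorentz [5]. For integers $m,r\ge1$, take $n=4^m$, $K=2^{m+r}$ and $h=\sigma-\Pi_K\sigma$. Since $\Pi_Kh=0$, (10) and (5) give
$$I(h)-\mathbb E[L_n(h)]\ge\|h\|^2-\|h\|E_K(\tau)\ge\|h\|\big(E_K(\sigma)-K^{-2}\sqrt{2n}\,D_n\big).\tag{16}$$

We bound $\|Vh\|$ by duality. For $\|g\|=1$, put $\Psi(t)=\int_0^1g(u)(\mathbf 1\{u<t\}-t)\,du$. Then $|\Psi|\le\varphi$ and $\|\Psi'\|\le1$. By (10) and (5),
$$\int g\,Vh=\int h\tau'\Psi\le\|h\|E_K(\tau'\Psi)\le\frac{\|h\|}K\big(\|\varphi^2\tau''\|+\|\varphi\tau'\|_\infty\big)\le C(1+D_n)\|h\| .$$
Hence $\|Th\|\le C(1+D_n)\|h\|$. By (7) and (8),
$$\big(\mathbb E[(L_n(h)-I(h))^2]\big)^{1/2}\le C(1+D_n)\|h\|/\sqrt n .$$
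Insert this bound and (16) into (4), multiply by $K/\|h\|$, and apply Lemma 4. The result, which is trivial if $\|h\|=0$, is
$$y_{m+r}\le C\Big(2^{-r}+2^r\sqrt{1-\kappa_{4^m}}\Big)\Big(1+\max_{j\le m}y_j\Big).\tag{17}$$
Here $C$ does not depend on $m$ or $r$. Fix $r$ with $C2^{-r}\le\frac14$. For all large $m$, (17) gives $y_{m+r}\le\frac12(1+\max_{j\le m}y_j)$, so $(y_j)$ is bounded by induction. Using (17) again, $\limsup_jy_j\le C2^{-r}(1+\sup_jy_j)$ for every $r$. Thus $y_j\to0$. ∎

**Example 2 (Smoothed mean-CVaR).** The condition of Theorem 3 holds if $\sigma$ is absolutely continuous with $\sigma'\in L^2$. Indeed, (10) gives $KE_K(\sigma)\le\|\sigma'-p'\|$ for every polynomial $p$ of degree less than $K$.

Now let $\rho=\lambda\mathbb E+(1-\lambda)\mathrm{CVaR}_\alpha$ with $\lambda,\alpha\in(0,1)$. By Theorem 2, $\kappa_n\to0$. If we instead average the level uniformly over a fixed, arbitrarily short interval around $\alpha$, the spectrum becomes Lipschitz and $\kappa_n\to1$.

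**Example 3 (Continuity does not suffice).** Let $\sigma(t)=a+c\,((t-\alpha)^+)^\gamma$ be a spectrum with $a,c>0$ and $\alpha,\gamma\in(0,1)$. Then $\kappa_n\to1$ if and only if $\gamma>\frac12$.

Sufficiency follows from Example 2. Conversely, $\kappa_n\to1$ implies $D_n\to0$, by Theorem 3 and Lemma 4. Consider the interval $|t-\alpha|\le n^{-1/2}$. By (5), the $L^2$ distance on this interval from $\sigma$ to the tangent of $\tau$ at $\alpha$ is $O(D_n/\sqrt n)$. By scaling, the distance from $\sigma$ to the affine functions is a positive constant times $n^{-\gamma/2-1/4}$. Hence $\gamma>\frac12$.

**Remark 2.** The assumption $\sigma(0)>0$ says that $\rho$ puts positive weight on the mean. It cannot be dropped. For $\sigma(t)=2t$ and $h=n^2\mathbf 1_{[0,1/n]}$, we have $I(h)=1$ and $L_n(h)=M^2$, where $M$ is binomial with parameters $n$ and $1/n$. Since $\mathbb E[M^2]\to2$ and $\mathbb E[M^4]\to15$, (4) gives $\limsup_n\kappa_n\le11/12$.

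## 5 Consequences for probabilistic upper bounds

Suppose $G_n$ has finite variance. The multiple replications procedure [12] turns independent copies of $G_n$ into an approximate upper confidence bound $B$ on $\mathbb E[G_n]$. For any $\kappa\in(0,\kappa_n]$, we have $\mathbb E[G_n]/\kappa\ge G$. So $B/\kappa$ is an approximate upper confidence bound on $G$, and it requires no second sample.

No larger divisor works. If $\kappa>\kappa_n$, Proposition 1 and the proof of Proposition 2 supply an instance with bounded costs and $\mathbb E[G_n]<\kappa G$. As the number of replications grows, $B\to\mathbb E[G_n]$, so the coverage probability of $B/\kappa$ tends to zero.

The need for the two-sample estimator of [4] therefore depends on the risk measure. For entropic risk and unbounded spectra, no multiple of $G_n$ is always conservative. For CVaR, the required multiplier is explicit but large: about $17$ for $\alpha=0.95$ and $n=1000$. For spectra that satisfy the conditions of Theorem 3, the multiplier tends to one. For the exponential spectrum $\sigma(t)\propto e^{\lambda t}$, for example, it is $1+O(n^{-1/2})$.

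We have not computed the constant in (15), which would be needed to use that bound numerically. Other topics for further research are a characterization of $\kappa_n\to1$ when $\sigma(0)=0$, and the worst-case ratio for law invariant coherent risk measures that are not spectral.
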